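# WHITENING BY RESAMPLING UNDER STRONG MIXING: A COUPLING THEOREM AND ITS SHARP RESOLUTION LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We draw $n\le T^{1-c}$ observations at random from a stretch of length $T$ of a strictly stationary, strongly mixing process, and round each to one of $M_T$ values. We determine when the result can be coupled with a rounded i.i.d. sample from the stationary law, with a vanishing fraction of disagreements. This is possible for all strongly mixing processes and all $c>0$ if and only if $M_T$ grows at most polynomially. No mixing rate is needed. For the class $\alpha(k)=O(e^{-\ell(k)})$, with a regular rate between arbitrarily slow and polynomial, the exact condition is $\log M_T=o(\ell(T)\log T)$. At such resolutions, every bound on the expected uniform deviation of a bounded function class transfers from $n$ independent observations to the time series, up to an additive $o(1)$. Applications include the local bootstrap with data-dependent lags and width, least squares over growing classes, and maxima of many sample means.

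*Key words and phrases:* Resampling, strong mixing, coupling, uniform laws of large numbers, entropy, maximal correlation.

## 1. Introduction

Let $\{X_t,t\in\mathbb Z\}$ be a real-valued, strictly stationary process. For a set of lags $I=\{i_1<\dots<i_m\}$ write $Y_{t,I}=(X_{t-i_1},\dots,X_{t-i_m})$. The regression of $\phi(X_{t+1})$ on $Y_{t,I}$ is commonly estimated by

$$\hat g_{I,b}(x)=\frac{\sum_{t=1}^T\phi(X_{t+1})K_b(x-Y_{t,I})}{\sum_{t=1}^TK_b(x-Y_{t,I})},\qquad K_b(\cdot)=b^{-m}K(\cdot/b).\tag{1.1}$$

This is also the conditional mean under the local bootstrap of Paparoditis and Politis (2000), which resamples responses independently with the weights in (1.1). They showed that this scheme, although it ignores serial dependence, reproduces the limit law of a kernel estimator under strong mixing. The explanation is the whitening by windowing principle of Hart (1996); see also Neumann (1998).

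Their theorem concerns one statistic, with lags and bandwidths fixed in advance. It also assumes a polynomial mixing rate, which they regard as a technical convenience. This suggests a more basic question. To what extent does strong mixing itself allow a time series to be treated as an independent sample, simultaneously for all procedures that one might apply?

We answer this question at the level of laws of large numbers. Suppose that $\alpha(k)=O(e^{-\ell(k)})$, where $\ell$ is regular and $\ell(k)=O(\log k)$. Take an ordinary bootstrap sample of size $T^{1-c}$ and round it to $M_T$ values. We show that it agrees with a rounded i.i.d. sample from the true stationary law, outside a vanishing fraction of positions, whenever

$$\log M_T=o(\ell(T)\log T).\tag{1.2}$$

Condition (1.2) is also necessary for this to hold for all processes in the class and all $c>0$. Every strongly mixing process admits some such $\ell\to\infty$. Hence $M_T=T^{q}$ is always allowed, however large the constant $q$, so the cells may far outnumber the observations. Under a polynomial mixing rate the limit is $M_T=\exp\{o(\log^2T)\}$.

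For absolutely regular ($\beta$-mixing) processes, comparisons with independent samples rest on coupling and blocking; cf. Berbee (1979), Nobel and Dembo (1993), Yu (1994) and Deb and Mukherjee (2024). These methods need no rounding. Under strong mixing no dimension-free coupling lemma exists (Dehling (1983)). The closest earlier result known to us is that of Bradley (1983), by which a variable with $M$ values can be decoupled from the past at distance $k$ with error of order $M^{1/2}\alpha(k)$. With spacing $T^c$ this permits $\log M_T$ of order at most $\ell(T)$. Condition (1.2) moves the boundary by a factor $\log T$, and this factor is what removes the need for a rate.

Results on nonparametric estimation and empirical processes under strong mixing usually involve the rate; cf. Steinwart *et al.* (2009), Rio (2017), Lovas and Tukora (2026) and the preprint arXiv:2612.26461. Ergodicity alone suffices for a fixed Vapnik–Chervonenkis class (Adams and Nobel (2010)), but not for consistent regression estimation (Nobel (1999)).

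Several tools in the proofs come from other areas. Identity (5.4) is a form of the area theorem of coding theory (Ashikhmin *et al.* (2004)). Lemma 5.2 is in the spirit of the dense models of Green and Tao (2008). The choice of a good scale by an entropy pigeonhole resembles the argument of Tao (2016), and the sequential coupling is that of Marton (1996). The counterexample uses the angle between subgroups of a Heisenberg group, as in Ershov and Jaikin-Zapirain (2010), and an estimate for products of projections related to the detectability lemma (Anshu *et al.* (2016)).

Section 2 gives the assumptions and the results. Section 3 contains examples, Section 4 concluding remarks, and Section 5 the proofs.

## 2. Assumptions and coupling approximations

Let $\alpha(k)$ be the strong mixing coefficient of Rosenblatt (1956), that is, the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge k)$. Let $\rho(k)$ be the maximal correlation between the same two $\sigma$-fields. Then $\alpha(k)\le\rho(k)$.

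(A1) The function $\ell:\mathbb N\to[1,\infty)$ is nondecreasing and unbounded, with $\ell(k^2)=O(\ell(k))$ and $\ell(k)=O(\log k)$.

(A2) $\{X_t\}$ is strictly stationary and $\alpha(k)=O(e^{-\ell(k)})$.

*Remark 2.1.* The rate $k^{-\theta}$ corresponds to $\ell(k)=\max(1,\theta\log k)$. Moreover, every strongly mixing process satisfies (A1) and (A2) for some $\ell$. Indeed, choose $k_1\ge2$ and $k_{i+1}\ge k_i^2$ with $\alpha(k_i)\le e^{-i}$. Put $\ell(k)=i$ for $k_i\le k<k_{i+1}$, and $\ell(k)=1$ for $k<k_1$. Then $\ell(k^2)\le\ell(k)+1$ and $\ell(k)=O(\log\log k)$.

To accommodate lagged regressions we work with the segments

$$Z_t=(X_{t+1},X_t,\dots,X_{t-w+2})\in\mathbb R^w,\qquad t=1,\dots,T,$$

where $w=w_T\ge1$. Let $P$ be the law of $Z_t$ and $P_T$ the empirical law of $Z_1,\dots,Z_T$. Let $Z_1^*,\dots,Z_n^*$, with $n=n_T\ge1$, be drawn with replacement from $Z_1,\dots,Z_T$.

(A3) $wn\le T^{1-c}$ for some $c\in(0,1)$.

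A *quantizer* is a Borel map $\pi$ from $\mathbb R^w$ to a finite set. The number of its values will be bounded by $M_T\ge2$.

(A4) $\log M_T=o(\ell(T)\log T)$.

No moments, densities or smoothness are assumed.

**THEOREM 2.1.** *Suppose that* (A1)–(A4) *hold, and let $\pi_T$ be any quantizers with at most $M_T$ values. For each $T$ there exist, on an extension of the probability space, independent variables $Z_1^\circ,\dots,Z_n^\circ$ with law $P$ such that, as $T\to\infty$,*

$$\max_{i\le n}\Pr\{\pi_T(Z_i^*)\ne\pi_T(Z_i^\circ)\}\to0 .$$

For a class $\mathcal F$ of functions write $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d\mu|$. Let $P_n^\circ$ be the empirical law of $n$ independent variables with law $P$. The next theorem transfers uniform deviation bounds from the independent case. It also allows the quantizer to be selected by the data from a large collection.

**THEOREM 2.2.** *Suppose that* (A1)–(A4) *hold and that $\log N_T=o(\ell(T)\log T)$. For $j\le N_T$ let $\pi_{T,j}$ be a quantizer with at most $M_T$ values, and let $\mathcal F_{T,j}$ be any class of $[0,1]$-valued functions of $\pi_{T,j}$. Then*

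$$E\max_{j\le N_T}\|P_T-P\|_{\mathcal F_{T,j}}\le\max_{j\le N_T}E\|P_n^\circ-P\|_{\mathcal F_{T,j}}+o(1).\tag{2.1}$$

The maximum on the right of (2.1) is outside the expectation. The order $\ell(T)\log T$ is sharp in both theorems.

**THEOREM 2.3.** *Let $\ell$ satisfy* (A1) *and let $w=1$. In each of the following statements the process is strictly stationary, is uniform on $[0,1]$, and satisfies $\rho(k)\le e^{-\ell(k)}$ for all $k\ge1$.*

i) *If* (A4) *fails, there are $c\in(0,1)$, a process, and partitions $\pi_T$ of $[0,1]$ into at most $M_T$ equal intervals with the following property. Along a subsequence, for $n=\lfloor T^{1-c}\rfloor$ and every coupling with an i.i.d. sample from $P$,*

$$\frac1n\sum_{i=1}^n\Pr\{\pi_T(Z_i^*)\ne\pi_T(Z_i^\circ)\}\to1 .$$

ii) *There are a constant $C$, a process, and families $\mathcal A_T$ of at most $\exp\{C\ell(T)\log T\}$ sets such that, along a subsequence, $\max_{A\in\mathcal A_T}P(A)\to0$ and*

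$$\Pr\{\text{some }A\in\mathcal A_T\text{ contains all of }Z_1,\dots,Z_T\}\to1 .$$

**COROLLARY 2.1.** *The conclusion of Theorem 2.1 holds for all strictly stationary strongly mixing processes, all $w,n$ satisfying* (A3), *and all quantizers with at most $M_T$ values, if and only if $\log M_T=O(\log T)$. If $\log(M_TN_T)=O(\log T)$, then under* (A3) *inequality* (2.1) *holds for every such process.*

We now return to (1.1), with the convention $0/0=0$. Its population counterpart is given by

$$f_{I,b}(x)=EK_b(x-Y_{t,I}),\qquad g_{I,b}(x)=\frac{E\{\phi(X_{t+1})K_b(x-Y_{t,I})\}}{f_{I,b}(x)} .$$

**COROLLARY 2.2.** *Let $\{X_t\}$ be strictly stationary and strongly mixing. Let $m$ be fixed, $\phi$ a bounded Borel function, and $K$ a compactly supported Lipschitz density on $\mathbb R^m$. Suppose that $0<b_T\le1$ and $wb_T^{-m}\le T^{1-c}$ for some $c\in(0,1)$. Then, for every data-dependent choice of $m$ lags $\hat I\subset\{0,\dots,w-2\}$ and of a width $\hat b\in[b_T,1]$,*

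$$\int|\hat g_{\hat I,\hat b}(x)-g_{\hat I,\hat b}(x)|\,f_{\hat I,\hat b}(x)\,dx\to0\quad\text{in probability.}$$

*Remark 2.2.* Thus the conditional means of the local bootstrap follow their smoothed targets even after a search over polynomially many lag sets and over the width. The remaining smoothing bias depends only on the laws of the pairs $(X_{t+1},Y_{t,I})$, and is the same as for independent data.

## 3. Examples

*Example 1 (many sample means).* Let $f_1,\dots,f_{N_T}$ be $[0,1]$-valued Borel functions, which may change with $T$. Round each to a multiple of $1/T$ and use it as its own quantizer. With $w=1$ and $n=\lfloor T^{1/2}\rfloor$, Theorem 2.2 gives

$$E\max_{j\le N_T}\Big|\frac1T\sum_{t=1}^Tf_j(X_t)-Ef_j(X_1)\Big|\to0\qquad\text{if }\log N_T=o(\ell(T)\log T).$$

Suppose that $\alpha(k)=O(k^{-\theta})$. The Fuk–Nagaev inequality (Rio (2017), Chapter 6) and a union bound cover $N_T=o(T^\theta)$. The present result covers $N_T=\exp\{o(\log^2T)\}$ for every $\theta>0$. By Theorem 2.3 ii), it can fail for $N_T=\exp(C\log^2T)$.

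*Example 2 (classes with polynomial Lipschitz constants).* Assume (A1)–(A3), $X_t\in[0,1]$ and $w=o(\ell(T))$. In particular, any fixed $w$ is allowed for any strongly mixing process. Let $\mathcal F_T$ consist of $[0,1]$-valued functions on $[0,1]^w$ with Lipschitz constant at most $T^q$ for the maximum norm, where $q$ is fixed. Rounding to a grid of mesh $T^{-q-1}$ changes each function by at most $1/T$, and gives $\log M_T=O(w\log T)$. Therefore

$$E\|P_T-P\|_{\mathcal F_T}\le E\|P_n^\circ-P\|_{\mathcal F_T}+o(1).\tag{3.1}$$

*Example 3 (least squares autoregression).* In the setting of Example 2, predict $X_{t+1}$ from the preceding $w-1$ values by a ReLU network of fixed depth, clipped to $[0,1]$. Let it have $W\le T^{1-2c}$ weights, each bounded by $T$.

The squared loss is Lipschitz in the data and in the weights, with constants polynomial in $T$. The loss class therefore has a uniform $1/T$-net of logarithmic size $O(W\log T)$. For $n=\lfloor T^{1-c}/w\rfloor$, Hoeffding's inequality shows that the right side of (3.1) tends to zero. So the stationary prediction risk of the least squares network exceeds the best risk in the class by $o_P(1)$.

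## 4. Conclusions

A strongly mixing stretch of length $T$ contains, up to a vanishing fraction of errors, an independent sample of size $T^{1-c}$ recorded to any polynomial precision. Random resampling extracts this sample without knowledge of the dependence structure. A mixing rate increases the admissible precision, and for rates up to polynomial ones (1.2) says exactly by how much.

The results concern the unconditional law of the resample, and they are consistency results. They do not give a central limit theorem or the validity of bootstrap confidence intervals under strong mixing alone. We have not treated almost sure convergence, or the exact threshold for rates faster than polynomial.

## 5. Proofs

The proof of Theorem 2.1 has three steps. Lemma 5.1 shows that a randomly thinned past rarely predicts the present much better than the marginal law does. Lemma 5.2 uses this to replace the empirical law of a block by a law with moderate density. Lemma 5.3 shows that averages of such laws are nearly deterministic. Lemma 5.4 handles the maximum in Theorem 2.2, and Lemmas 5.5 and 5.6 construct the processes of Theorem 2.3.

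We use the following covariance inequality; cf. Dehling and Philipp (1982). If $U,V$ are random vectors in a Euclidean unit ball and the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$ is at most $a$, then

$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le8a.\tag{5.1}$$

For finitely valued vectors this is Grothendieck's inequality, whose constant is below 2, combined with the bound $4a$ for covariances of $\pm1$-valued functions. The general case follows by approximation.

In asymptotic arguments we write $\ell=\ell(T)$. By (A1), $\ell(\lfloor T^\delta\rfloor)$ has the same order as $\ell$ for each $\delta>0$. Hence under (A2) there is $\kappa=\kappa(\delta)>0$ such that, for large $T$,

$$\alpha(\lfloor T^\delta\rfloor)+T^{-\delta}\le e^{-\kappa\ell}.\tag{5.2}$$

The mixing coefficient of $\{Z_t\}$ at lag $w+k$ is at most $\alpha(k)$.

In the first two lemmas, $\{\xi_t\}$ is a stationary process with at most $M$ values, and its mixing coefficient at lag $k$ is at most $a$. We denote its marginal law by $P$ too, and discard letters of probability zero. Fix a block length $L$. Let $B_1,\dots,B_L$ be independent Bernoulli$(r)$ variables, independent of $\xi$. Put $O_s=\xi_s$ if $B_s=1$, and let $O_s$ be an erasure symbol otherwise. Let $q_t^-$, $q_t^+$ and $q_t$ be the conditional laws of $\xi_t$ given $(O_s)_{s<t}$, $(O_s)_{s>t}$ and $(O_s)_{s\ne t}$ respectively.

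**LEMMA 5.1.** *Let $0<r_0<r_1<1$, $z>0$ and $\Gamma=\log M/\log(r_1/r_0)$. There is $r\in[r_0,r_1]$ such that*

$$\frac1L\sum_{t=1}^L\Pr\{q_t^-(\xi_t)>e^{4z}P(\xi_t)\}\le\eta:=\frac{2(\Gamma+1)}z+kr_1+e^{-z}+8ae^{z}.\tag{5.3}$$

PROOF. Let $H$ denote Shannon entropy, and put

$$h(r)=\sum_{S\subset\{1,\dots,L\}}r^{|S|}(1-r)^{L-|S|}H(\xi_s,s\in S).$$

The chain rule, applied from left to right and from right to left, gives

$$h(r)=r\sum_tH(\xi_t\mid O_s,s<t)=r\sum_tH(\xi_t\mid O_s,s>t).$$

Differentiating with respect to each inclusion probability separately gives $h'(r)=\sum_tH(\xi_t\mid O_s,s\ne t)$. Put $\Delta_t^\pm=\log\{q_t(\xi_t)/q_t^\pm(\xi_t)\}$. For either sign,

$$\frac1L\sum_tE\Delta_t^\pm=\frac{h(r)/r-h'(r)}L=-r\frac d{dr}\frac{h(r)}{rL}.\tag{5.4}$$

Since $0\le h(r)/(rL)\le\log M$, the integral of (5.4) against $dr/r$ over $[r_0,r_1]$ is at most $\log M$. Fix $r$ in this interval at which (5.4) is at most $\Gamma$.

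We have $Ee^{-\Delta_t^\pm}\le1$, so the negative part of $\Delta_t^\pm$ has mean at most 1. Markov's inequality gives

$$\frac1L\sum_t\Pr\{\max(\Delta_t^-,\Delta_t^+)>z\}\le\frac{2(\Gamma+1)}z.\tag{5.5}$$

Let $G_t$ be the event that no time $s$ with $t-k<s<t$ has $B_s=1$. Then $\Pr(G_t^c)\le kr_1$. Define two vectors of Euclidean norm at most one by

$$U(x)=1_{G_t}\,q_t^-(x)^{1/2}\,1\{q_t^-(x)>e^{4z}P(x)\},\qquad V(x)=q_t^+(x)^{1/2}.$$

If both $\Delta_t^\pm\le z$, then $q_t(\xi_t)\le e^z\{q_t^-(\xi_t)q_t^+(\xi_t)\}^{1/2}$. Conditioning on $(O_s)_{s\neq t}$ therefore yields

$$\Pr\{G_t,\ \max(\Delta_t^-,\Delta_t^+)\le z,\ q_t^-(\xi_t)>e^{4z}P(\xi_t)\}\le e^zE\langle U,V\rangle.\tag{5.6}$$

Given $B=(B_s)$, the vector $U$ depends only on $(\xi_s)_{s\le t-k}$, and $V$ only on $(\xi_s)_{s>t}$. Moreover, $E(U\mid B)$ and $E(V\mid B)$ depend on disjoint sets of the $B_s$, so they are independent. Applying (5.1) conditionally gives $E\langle U,V\rangle\le\langle EU,EV\rangle+8a$.

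Finally, $Eq_t^\pm(x)=P(x)$ and $U(x)\le e^{-2z}q_t^-(x)P(x)^{-1/2}$. Thus $EU(x)\le e^{-2z}P(x)^{1/2}$ and $EV(x)\le P(x)^{1/2}$, so that $\langle EU,EV\rangle\le e^{-2z}$. Together with (5.5) and (5.6), this proves (5.3). ∎

**LEMMA 5.2.** *In the setting of Lemma 5.1, let $\mathcal F$ be a finite class of $[0,1]$-valued functions with $\log(2|\mathcal F|)\le r_0L$. Let $P_L$ be the empirical law of $\xi_1,\dots,\xi_L$. There is a probability measure $\nu=\nu(\xi_1,\dots,\xi_L)$ such that $\nu\le(1+e^{4z})P$ and*

$$E\|P_L-\nu\|_{\mathcal F}\le\eta+2\Big\{\frac{\log(2|\mathcal F|)}{r_0L}\Big\}^{1/2}.$$

PROOF. Take $r$ from Lemma 5.1. The variables $D_t(f)=B_tf(\xi_t)-r\int f\,dq_t^-$ are martingale differences for the filtration generated by the $O_t$. From $e^y\le1+y+y^2$ for $|y|\le1$ we get

$$E(e^{\lambda D_t(f)}\mid O_s,s<t)\le e^{\lambda^2r},\qquad|\lambda|\le1 .$$

Hence $E\max_f|\sum_tD_t(f)|\le\lambda^{-1}\log(2|\mathcal F|)+\lambda rL$ for $0<\lambda\le1$. Optimizing in $\lambda$ gives

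$$E\Big\|\frac1{rL}\sum_tB_t\delta_{\xi_t}-\frac1L\sum_tq_t^-\Big\|_{\mathcal F}\le2\Big\{\frac{\log(2|\mathcal F|)}{rL}\Big\}^{1/2}.\tag{5.7}$$

Obtain $\tilde q_t$ from $q_t^-$ by removing all its mass on $\{x:q_t^-(x)>e^{4z}P(x)\}$ and redistributing that mass according to $P$. Then $\tilde q_t\le(1+e^{4z})P$. The expected mass moved is the $t$-th probability in (5.3). So replacing $q_t^-$ by $\tilde q_t$ in (5.7) adds at most $\eta$.

Put $\nu=E(L^{-1}\sum_t\tilde q_t\mid\xi_1,\dots,\xi_L)$. The corresponding conditional mean of $(rL)^{-1}\sum_tB_t\delta_{\xi_t}$ is $P_L$, and Jensen's inequality completes the proof. ∎

**LEMMA 5.3.** *Assume* (A1), (A2) *and* (A4). *Let $\pi_T$ have at most $M_T$ values. Let $\mathcal F=\mathcal F_T$ be a finite class of $[0,1]$-valued functions of $\pi_T$, with $w\log(2|\mathcal F|)\le T^{1-c}$ for some $c\in(0,1)$. Then $E\|P_T-P\|_{\mathcal F}\to0$.*

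PROOF. Put $\xi_t=\pi_T(Z_t)$, $\delta=c/8$, and

$$L=\lceil T^{1-3\delta}\rceil,\quad r_0=T^{-3\delta}/w,\quad r_1=T^{-2\delta}/w,\quad k=w+\lceil T^\delta\rceil .$$

By (5.2) we may take $a=e^{-\kappa\ell}$. By (A4), $\Gamma=\log M_T/(\delta\log T)=o(\ell)$. Choose $z=\{(\Gamma+1)\ell\}^{1/2}$. Then $z\to\infty$, $(\Gamma+1)/z\to0$ and $z=o(\ell)$. Since also $kr_1\le3T^{-\delta}$, we have $\eta\to0$. Furthermore, $\log(2|\mathcal F|)/(r_0L)\le T^{-2\delta}$. Lemma 5.2 gives

$$\epsilon_T:=E\|P_L-\nu\|_{\mathcal F}\to0 .$$

Let $\nu_i$ be the function $\nu$ evaluated on the $i$-th consecutive block of length $L$. For $s\ge1$ let $\mu_s$, $\mu_s'$ and $\mu_s''$ be the averages of the $\nu_i$ over $[1,s]$, $[s+1,2s]$ and $[s+2,2s+1]$. These three measures have the same distribution.

Let $d(s)$ be the expected Kullback–Leibler divergence of $\mu_s$ from $P$. Then $0\le d(s)\le\log(1+e^{4z})=o(\log T)$. Since $\mu_{2s}=(\mu_s+\mu_s')/2$, Pinsker's inequality gives

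$$d(s)-d(2s)=\tfrac12E\{\mathrm{KL}(\mu_s\|\mu_{2s})+\mathrm{KL}(\mu_s'\|\mu_{2s})\}\ge\tfrac18E\|\mu_s-\mu_s'\|_1^2 .$$

Sum over the powers of two in $[T^\delta,T^{2\delta}]$, whose number is of order $\log T$. For one of them, $s=s_T$, we obtain $E\|\mu_s-\mu_s'\|_1\to0$. As $\|\mu_s'-\mu_s''\|_1\le2/s$, also $E\|\mu_s-\mu_s''\|_1\to0$.

The observations determining $\mu_s$ and $\mu_s''$ are separated by a block of length $L$, and $L\ge k$ for large $T$. Let $\tilde\mu_s$ be an independent copy of $\mu_s$. Applying (5.1) to the unit vectors $\sqrt{\mu_s}$ and $\sqrt{\mu_s''}$ gives

$$E\big\|\sqrt{\mu_s}-\sqrt{\tilde\mu_s}\big\|_2^2\le E\big\|\sqrt{\mu_s}-\sqrt{\mu_s''}\big\|_2^2+16a\le E\|\mu_s-\mu_s''\|_1+16a\to0 .$$

Consequently

$$E\|\mu_s-E\nu\|_1\le E\|\mu_s-\tilde\mu_s\|_1\le2E\big\|\sqrt{\mu_s}-\sqrt{\tilde\mu_s}\big\|_2\to0 .$$

By convexity, $E\|P_{sL}-\mu_s\|_{\mathcal F}\le\epsilon_T$ and $\|P-E\nu\|_{\mathcal F}\le\epsilon_T$. Hence $E\|P_{sL}-P\|_{\mathcal F}\to0$. Finally, split the sample into blocks of length $sL$ and a remainder. This gives $E\|P_T-P\|_{\mathcal F}\le E\|P_{sL}-P\|_{\mathcal F}+sL/T\to0$. ∎

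PROOF OF THEOREM 2.1. Put $\xi_i^*=\pi_T(Z_i^*)$, and regard $P$ and $P_T$ as laws on the range of $\pi_T$. For a string $y$ of length $i<n$ and positive probability, the conditional law of $\xi_{i+1}^*$ given $(\xi_1^*,\dots,\xi_i^*)=y$ is

$$Q_y=E\{P_T\mid(\xi_1^*,\dots,\xi_i^*)=y\}.$$

Let $f_y$ be the indicator of $\{x:Q_y(x)>P(x)\}$. The class $\mathcal F$ of all $f_y$ is nonrandom and has at most $M_T^n$ members. Since $\log M_T=o(\log^2T)$, assumption (A3) gives $w\log(2|\mathcal F|)\le T^{1-c/2}$ for large $T$. With $y=(\xi_1^*,\dots,\xi_i^*)$ random, Lemma 5.3 gives, uniformly in $i<n$,

$$E\,d_{\rm TV}(Q_y,P)=E\int f_y\,d(P_T-P)\le E\|P_T-P\|_{\mathcal F}\to0 .$$

Now generate pairs $(\xi_i^*,\xi_i^\circ)$ successively. Given all earlier pairs, draw the next from a maximal coupling of $Q_y$ and $P$. The first coordinates have the required joint law, and the second coordinates are i.i.d. with law $P$. Each disagreement probability is bounded by the last display. To finish, generate $\xi^\circ$ on an extension of the original space from its conditional law given $\xi^*$, and draw the $Z_i^\circ$ independently from $P(\cdot\mid\pi_T=\xi_i^\circ)$. ∎

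We record a consequence of any coupling. The empirical law of the $Z_i^*$ has conditional mean $P_T$. So, by Jensen's inequality, every class $\mathcal F$ of $[0,1]$-valued functions of $\pi_T$ satisfies

$$E\|P_T-P\|_{\mathcal F}\le E\|P_n^\circ-P\|_{\mathcal F}+\frac1n\sum_{i=1}^n\Pr\{\pi_T(Z_i^*)\ne\pi_T(Z_i^\circ)\}.\tag{5.8}$$

**LEMMA 5.4.** *Assume* (A1) *and fix $\kappa>0$. For each $T$ let $\{W_i\}$ be a stationary sequence in $[0,1]^N$ whose mixing coefficient at lag 2 is at most $a=e^{-\kappa\ell}$. If $\log N=o(\ell\log T)$ and $S\ge T^\kappa$, then*

$$E\max_{j\le N}\Big(\frac1S\sum_{i=1}^SW_i(j)-EW_1(j)\Big)_+\to0 .$$

PROOF. Fix $\epsilon\in(0,1)$ and put $\lambda=(\ell+\log N)/\epsilon=o(\ell\log T)$. For an interval $A$ of integers let $y_A(j)$ be the average of $W_i(j)-EW_1(j)$ over $i\in A$, and define

$$\Psi_A=\sum_je^{\lambda y_A(j)},\qquad p_A(j)=e^{\lambda y_A(j)}/\Psi_A .$$

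For $A=[1,s]$ and $A'=[s+1,2s]$ we have

$$\Theta_s:=\sum_j\{p_A(j)p_{A'}(j)\}^{1/2}=\frac{\Psi_{A\cup A'}}{(\Psi_A\Psi_{A'})^{1/2}}\le1 .$$

Thus $E(-\log\Theta_s)=E\log\Psi_{[1,s]}-E\log\Psi_{[1,2s]}$. The sum of these terms over the powers of two in $[T^{\kappa/4},T^{\kappa/2}]$ is at most $2\lambda$. For one of them, therefore, $\Gamma:=E(-\log\Theta_s)=o(\ell)$. Fix this $s$ and put $z=\{(\Gamma+1)\ell\}^{1/2}$. Then $z=o(\ell)$ and $\Pr(\Theta_s<e^{-z})\le\Gamma/z\to0$.

Let $A''=[s+2,2s+1]$. For large $T$ we have $p_{A'}\le e^{2\lambda/s}p_{A''}\le4p_{A''}$. Put

$$U(j)=p_A(j)^{1/2}1\{y_A(j)>\epsilon\},\qquad V(j)=p_{A''}(j)^{1/2}.$$

On the event $G=\{\max_jy_A(j)>2\epsilon\}$, the indices with $y_A(j)\le\epsilon$ carry $p_A$-mass at most $Ne^{-\lambda\epsilon}=e^{-\ell}$. Hence $\Theta_s\le e^{-\ell/2}+2\langle U,V\rangle$ on $G$. By (5.1),

$$\Pr(G)\le\Gamma/z+e^z\{e^{-\ell/2}+2\|EU\|_2+16a\}.\tag{5.9}$$

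The Cauchy–Schwarz and Chebyshev inequalities give

$$\|EU\|_2^2\le\sum_jEp_A(j)\Pr\{y_A(j)>\epsilon\}\le\epsilon^{-2}(3/s+8a).$$

Since $\ell=O(\log T)$, the braces in (5.9) are $O(e^{-\kappa'\ell})$ for some $\kappa'>0$. So $\Pr(G)\to0$, and $E\max_jy_A(j)_+\le2\epsilon+o(1)$. Splitting $[1,S]$ into intervals of length $s$ bounds the expectation in the lemma by $2\epsilon+o(1)+s/S$. As $\epsilon$ is arbitrary, the lemma follows. ∎

PROOF OF THEOREM 2.2. Put $T'=\lfloor T^{1-c/2}\rfloor$ and $S=\lfloor T/T'\rfloor$. Let $W_i(j)$ be the $\|\cdot\|_{\mathcal F_{T,j}}$-distance between $P$ and the empirical law of the $i$-th block of $T'$ segments.

For large $T$, assumptions (A3) and (A4) hold at sample size $T'$, with $c/2$ in place of $c$. Apply Theorem 2.1 and (5.8) at that sample size to an index $j$ maximizing $EW_1(j)$. This gives

$$\max_jEW_1(j)\le\max_jE\|P_n^\circ-P\|_{\mathcal F_{T,j}}+o(1).$$

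The mixing coefficient of $\{W_i\}$ at lag 2 is at most $\alpha(T'-w)$, and $T'-w\ge T^{1/4}$ for large $T$. By (5.2), Lemma 5.4 applies. Since $\|P_T-P\|_{\mathcal F_{T,j}}\le S^{-1}\sum_{i\le S}W_i(j)+T'/T$, we obtain (2.1). ∎

We turn to the counterexamples. Let $p\ge17$ be prime, let $J,D\ge1$, and put $\Omega=(\mathbb F_p^D)^{J+1}$, with elements $u=(u_0,\dots,u_J)$. We use the following random moves.

- A move of type $j<J$ replaces $u_j$ by $u_j+\sigma u_{j+1}$, with $\sigma$ uniform on $\mathbb F_p$.
- A move of type $J$ adds a uniform element of $\mathbb F_p^D$ to $u_J$.

A move of type $j$ is a uniform element of a finite group of permutations of $\Omega$. It preserves the uniform law, and its Markov operator on $L^2(\Omega)$ is the orthogonal projection $\Pi_j$ onto the functions invariant under that group. Moves whose types differ by at least two commute.

**LEMMA 5.5.** *Any finite product of $\Pi_0,\dots,\Pi_J$ in which each occurs at least once has norm at most $6p^{-1/2}$ on the functions of mean zero.*

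PROOF. Put $\epsilon=p^{-1/2}<1/4$ and $Q_j=1-\Pi_j$. We first show that, for $|i-j|=1$ and all $f$,

$$\|Q_i\Pi_jf\|\le\|Q_if\|+\epsilon\|Q_jf\|,\qquad\operatorname{Re}\langle Q_if,Q_jf\rangle\ge-\epsilon\|Q_if\|\,\|Q_jf\|.\tag{5.10}$$

For commuting projections both inequalities hold with $\epsilon=0$.

Consider types $j$ and $j+1$. Let $x_\sigma$ add $\sigma u_{j+1}$ to $u_j$. Let $y_\tau$ add $\omega_\tau$ to $u_{j+1}$, where $\omega_\tau=\tau u_{j+2}$ with $\tau\in\mathbb F_p$ if $j+1<J$, and $\omega_\tau=\tau\in\mathbb F_p^D$ otherwise. Let $z_\tau$ add $\omega_\tau$ to $u_j$. The maps $z_\tau$ commute with all of these maps, and

$$x_\sigma\circ y_\tau=z_{\sigma\tau}\circ y_\tau\circ x_\sigma .$$

Decompose $L^2(\Omega)$ into the spaces $\{f:f\circ z_\tau=\chi(\tau)f\text{ for all }\tau\}$, where $\chi$ runs over the additive characters. Both projections preserve these spaces. If $\chi$ is trivial, they commute there.

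If $\chi$ is nontrivial and $\Pi_{j+1}f=f$, then $(f\circ x_\sigma)\circ y_\tau=\chi(\sigma\tau)f\circ x_\sigma$. Hence $\Pi_{j+1}(f\circ x_\sigma)=0$ for $\sigma\ne0$, and $\Pi_{j+1}\Pi_jf=f/p$. So $\|\Pi_j\Pi_{j+1}\|\le\epsilon$ on this space.

By Jordan's lemma on two projections, each space splits orthogonally into invariant blocks of two kinds. On the first kind the projections commute. The second kind consists of planes on which both have rank one. In such a plane the two ranges meet at an angle whose cosine is at most $\epsilon$, and so do their normals. Thus $\|Q_iQ_j\|\le\epsilon$ there, and (5.10) follows on the plane from $Q_i\Pi_j=Q_i-Q_iQ_j$. Summing over the blocks with the Minkowski and Cauchy–Schwarz inequalities proves (5.10).

Next let $Q=\sum_jQ_j$. By (5.10),

$$\|Qf\|^2\ge(1-2\epsilon)\sum_j\|Q_jf\|^2=(1-2\epsilon)\langle Qf,f\rangle .$$

So the nonzero eigenvalues of $Q$ are at least $1-2\epsilon$. The moves generate all translations of $u_J$ and, by successive commutators, all translations of each $u_j$. The kernel of $Q$ therefore consists of the constants, and

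$$(1-2\epsilon)\|f\|^2\le\sum_j\|Q_jf\|^2\qquad\text{if $f$ has mean zero.}\tag{5.11}$$

Finally, let $f_0$ have mean zero and norm one. Put $f_s=\Pi_{j_s}f_{s-1}$ for $s=1,\dots,S$, where every type occurs among the $j_s$. The numbers $\delta_s=\|Q_{j_s}f_{s-1}\|$ satisfy $\sum_s\delta_s^2\le1$. Let $d_j$ be the value of $\delta_s$ at the first occurrence of type $j$. Let $F_j$ be the sum of the $\delta_s$ over all its occurrences, with $F_{-1}=F_{J+1}=0$.

The quantity $\|Q_jf_s\|$ vanishes just after each occurrence of type $j$. By (5.10) it increases by at most $\epsilon\delta_s$ at a step of type $j\pm1$, and it does not increase at other steps. Therefore

$$(F_j-d_j)+\|Q_jf_S\|\le\epsilon(F_{j-1}+F_{j+1}).$$

Both terms on the left are nonnegative. Taking Euclidean norms over $j$ gives first $\|F\|_2\le(1-2\epsilon)^{-1}$, and then $(\sum_j\|Q_jf_S\|^2)^{1/2}\le2\epsilon/(1-2\epsilon)$. By (5.11), $\|f_S\|\le2\epsilon(1-2\epsilon)^{-3/2}\le6\epsilon$. ∎

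**LEMMA 5.6.** *There is a strictly stationary process $\{\zeta_t\}$, uniform on $\mathbb F_p^D$, with $\rho(1)\le6p^{-1/2}$, together with random subspaces $V_t\ni\zeta_t$ such that*

$$\dim V_t\le J+1,\qquad\Pr(V_{t+1}\ne V_t)\le(2/3)^J .$$

PROOF. *Construction.* We define a schedule $\mathcal S=(\mathcal S_0,\dots,\mathcal S_J)$ of real times. Put $\mathcal S_0=\mathbb Z+\frac12$. Given $\mathcal S_j$, attach fresh independent uniform labels to the gaps between its consecutive points. Mark a gap unless its label exceeds those of both neighbouring gaps. Let $\mathcal S_{j+1}$ consist of the midpoints of the marked gaps.

Of any two consecutive gaps at least one is marked. Each gap is marked with probability $2/3$, so $\mathcal S_j$ has intensity $(2/3)^j$. The schedule is stationary under integer shifts.

Given $\mathcal S$, let $u(t)$, $t\in\mathbb R$, be the right-continuous Markov process with uniform marginals that makes an independent move of type $j$ at each time in $\mathcal S_j$. Adjacent types never occur simultaneously, so simultaneous moves commute. For integer $t$ put $\zeta_t=u_0(t)$, and let $V_t$ be the span of $u_0(t),\dots,u_J(t)$. Only moves of type $J$ change this span. It remains to bound $\rho(1)$.

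*Rearrangement of the moves.* Put $l_{-1}=0$ and $r_{-1}=1$. Let $l_j$ be the last point of $\mathcal S_j$ before $l_{j-1}$, and $r_j$ its first point after $r_{j-1}$. Call a move of type $j$ *early* if its time is at most $l_j$, *late* if its time is at least $r_j$, and *middle* otherwise. Equivalently, its time lies before, after, or inside the interval $(l_{j-1},r_{j-1})$.

There is a middle move of type 0, at time $\frac12$. If there is one of type $j<J$, then $(l_j,r_j)$ contains at least two consecutive gaps of $\mathcal S_j$. One of them is marked, so there is a middle move of type $j+1$. Thus every type occurs among the middle moves.

Types $j$ and $j+1$ are both classified by their position relative to $(l_j,r_j)$. So, for moves of equal or adjacent types, the order early, middle, late agrees with the order in time. Call the reading of $\zeta_t$ early if $t\le0$ and late if $t\ge1$. The same agreement holds between readings and moves of type 0, and readings commute with all other moves.

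Outside $[l_J,r_J]$ all operations are already in this order. By finitely many exchanges of commuting operations we may therefore perform all early operations first, then the middle ones, and then the late ones. No $\zeta_t$ is changed.

Let $u^-$ and $u^+$ be the states just before and just after the middle moves. Given $\mathcal S$, both are uniform, and

$$(\zeta_t)_{t\le0}\ \to\ u^-\ \to\ u^+\ \to\ (\zeta_t)_{t\ge1}$$

is a Markov chain. Its middle transition operator is a product as in Lemma 5.5. For square integrable functions $f$ of $(\zeta_t)_{t\le0}$ and $g$ of $(\zeta_t)_{t\ge1}$ we conclude that

$$|\operatorname{Cov}(f,g\mid\mathcal S)|\le6p^{-1/2}\{\operatorname{Var}(f\mid\mathcal S)\operatorname{Var}(g\mid\mathcal S)\}^{1/2}.\tag{5.12}$$

*Removal of the conditioning.* For $j<J$ let $\mathcal E_j^+$ be the sequence of marks of the gaps of $\mathcal S_j$ to the right of $r_j$, listed from $r_j$ onwards. Define $\mathcal E_j^-$ likewise, going left from $l_j$.

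The sequence $\mathcal E_j^+$ determines how the late moves of types $j$ and $j+1$ interlace. The interlacing of type 0 with the readings is fixed. Each reading is preceded by finitely many late operations, and the order of commuting operations is irrelevant. Since $u^+$ is uniform, $E(g\mid\mathcal S)$ is a function of $(\mathcal E_j^+)_{j<J}$. The moves are reversible, so the same argument, run backwards from $u^-$, shows that $E(f\mid\mathcal S)$ is a function of $(\mathcal E_j^-)_{j<J}$.

Now condition on all labels used to construct $\mathcal S_0,\dots,\mathcal S_j$. They determine $l_j$, $r_j$ and all $\mathcal E_i^\pm$ with $i<j$. The sequence $\mathcal E_j^-$ uses the fresh labels to the left of $l_j$ and that of the first gap after $l_j$. The sequence $\mathcal E_j^+$ uses those to the right of $r_j$ and that of the last gap before $r_j$. These two sets of labels are disjoint, because $(l_j,r_j)$ contains at least two gaps. So $\mathcal E_j^-$ and $\mathcal E_j^+$ are conditionally independent, with laws that do not depend on the conditioning.

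By induction all $2J$ sequences are independent. Hence $E(f\mid\mathcal S)$ and $E(g\mid\mathcal S)$ are independent, and $\operatorname{Cov}(f,g)=E\operatorname{Cov}(f,g\mid\mathcal S)$. Now (5.12) and the Cauchy–Schwarz inequality give $\rho(1)\le6p^{-1/2}$. ∎

PROOF OF THEOREM 2.3. We use the Csáki–Fischer theorem (Bradley (2005), Theorem 5.1): for countably many independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the maximal correlations of the pairs.

*One scale.* Let $R$ be a large integer. Take the least prime $p\ge36e^{2\ell(R^2)}$, and put $J=\lceil\log R/\log(3/2)\rceil$ and $D=2(J+1)$. By (A1) and Bertrand's postulate there is a constant $C_1$ with

$$p^D\le\exp\{C_1\ell(R)\log R\}.\tag{5.13}$$

Declare each integer a cut, independently with probability $1/R$. Let $\xi^{(R)}$ follow a new independent copy of the process of Lemma 5.6 from each cut until the next. This process is stationary and uniform on $\mathbb F_p^D$.

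Given the cuts, the law of $(\xi_t^{(R)})_{t\le0}$ depends only on the cuts at times $\le0$. The law of $(\xi_t^{(R)})_{t\ge k}$ depends only on those at times $>k$. The two pieces are conditionally independent if there is a cut in $\{1,\dots,k\}$. Otherwise their conditional maximal correlation is at most $6p^{-1/2}$. The three groups of cuts are independent, so

$$\rho_{\xi^{(R)}}(k)\le6p^{-1/2}(1-1/R)^k\le e^{-\ell(R^2)-k/R}\le e^{-\ell(k)}.\tag{5.14}$$

For $k\le R^2$ the last step is monotonicity. For $k>R^2$ it follows from $k/R\ge k^{1/2}\ge\ell(k)$, valid when $R$ is large.

Split $T$ consecutive times into runs, at the cuts and at the changes of $V_t$. The expected number of splitting points is at most $2T/R$. Within a run, all values lie in one subspace of dimension at most $J+1$. There are at most $p^{D(J+1)}=\exp\{O(\log^3R)\}$ such subspaces, and each has probability at most $p^{-J-1}\le R^{-2\ell(R)}$.

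*All scales in one process.* Take independent processes $\xi^{(R_i)}$, $i\ge1$, and identify the alphabet of the $i$-th with $\{0,\dots,m_i-1\}$. Let $R_i$ grow so fast that $m_1\cdots m_{i-1}\le m_i$. Put

$$X_t=\sum_{i\ge1}\frac{\xi_t^{(R_i)}}{m_1\cdots m_i}.$$

This process is stationary and uniform on $[0,1]$. By (5.14) and the Csáki–Fischer theorem, $\rho(k)\le e^{-\ell(k)}$. The partition into $m_1\cdots m_i$ equal intervals determines $\xi_t^{(R_i)}$ almost surely. By (5.13) it has at most $\exp\{2C_1\ell(R_i)\log R_i\}$ cells.

*Part* i). There is $\kappa>0$ such that $\log M_T\ge\kappa\ell(T)\log T$ for infinitely many $T$. Put $\gamma=\min\{1/2,\kappa/(2C_1)\}$. Choose a sufficiently sparse sequence $T_i$ of these values, and let $R_i=\lfloor T_i^\gamma\rfloor$. For $T=T_i$ the partition above has at most $M_T$ cells.

Let $\mathcal F$ consist of the indicators that the $i$-th digit lies in a given union of at most $T^{1-\gamma/2}$ subspaces of dimension at most $J+1$. Each member has mean at most $TR_i^{-2\ell(R_i)}\to0$. By Markov's inequality, with probability tending to one there are at most $T^{1-\gamma/2}$ runs, and then some member equals one on the whole sample. Hence $E\|P_T-P\|_{\mathcal F}\to1$.

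Take $c=\gamma/4$. Then $\log|\mathcal F|=O(T^{1-\gamma/2}\log^3T)=o(n)$, so $E\|P_n^\circ-P\|_{\mathcal F}\to0$ by Hoeffding's inequality. The assertion follows from (5.8).

*Part* ii). Take $R_i=T_i^2$ for a sufficiently sparse sequence $T_i$. For $T=T_i$ there is a single run with probability at least $1-2/T$. The $i$-th digits of the whole sample then lie in one linear hyperplane of $\mathbb F_p^D$. Each hyperplane has probability $1/p\to0$. By (5.13) and (A1), their number is at most $p^D\le\exp\{C\ell(T)\log T\}$. ∎

PROOF OF COROLLARY 2.1. The positive assertions follow from Remark 2.1 and Theorems 2.1 and 2.2. Conversely, suppose that $\log M_T/\log T$ is unbounded. Choose $k_1\ge2$ and $k_{i+1}\ge k_i^2$ with $\log M_{k_i}\ge i\log k_i$, and define $\ell$ from these $k_i$ as in Remark 2.1. Then (A1) holds and (A4) fails, so Theorem 2.3 i) applies. ∎

PROOF OF COROLLARY 2.2. By linearity we may assume $0\le\phi\le1$. For $\psi\in\{1,\phi\}$ put

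$$D_{I,b}(\psi)=\int\Big|\frac1T\sum_{t=1}^T\psi(X_{t+1})K_b(x-Y_{t,I})-E\psi(X_{t+1})K_b(x-Y_{t,I})\Big|\,dx .$$

Since $0\le\hat g_{I,b}\le1$, we have $\int|\hat g_{I,b}-g_{I,b}|f_{I,b}\le D_{I,b}(\phi)+D_{I,b}(1)$. It suffices to show that $E\sup_{I,b}D_{I,b}(\psi)\to0$.

Fix $R>0$ and insert the factor $1\{Y_{t,I}\in[-R,R]^m\}$ in both terms. For every $I$, the number of discarded summands is at most $m$ times the number of observations with $|X_t|>R$. So the expected supremum changes by at most $3m\Pr(|X_1|>R)$.

Next round $Y_{t,I}$ and $b$ to grids of mesh $T^{-2}$ in $[-R,R]^m$ and $[b_T,1]$, and round $\psi$ to a multiple of $1/T$. Since $b_T\ge1/T$ and $K$ is Lipschitz with compact support, this changes $D_{I,b}$ by $O(1/T)$, uniformly. There remain $O(T^{m+2})$ pairs $(I,b)$, each using a quantizer with $O(T^{2m+1})$ values.

Write $\bar\psi$ for the truncated and rounded weight, and $\bar Y$ for the rounded regressor. The modified $D_{I,b}$ equals $2\|P_T-P\|_{\mathcal F_{I,b}}$, where

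$$\mathcal F_{I,b}=\Big\{\tfrac12+\tfrac12\bar\psi\int s(x)K_b(x-\bar Y)\,dx:\ s\text{ Borel},\ |s|\le1\Big\}.$$

Take $n=\lfloor T^{1-c/2}/w\rfloor$, so that $nb_T^m\to\infty$. For independent observations, the Cauchy–Schwarz inequality on the bounded set of relevant $x$ gives

$$2E\|P_n^\circ-P\|_{\mathcal F_{I,b}}\le\int\{n^{-1}EK_b^2(x-\bar Y)\}^{1/2}dx\le C_R(nb_T^m)^{-1/2}\to0 .$$

By Corollary 2.1, $\limsup_TE\sup_{I,b}D_{I,b}(\psi)\le3m\Pr(|X_1|>R)$. Let $R\to\infty$. ∎
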